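\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{OverSketch by Pythagoras: A Short Proof of\\ Straggler-resilient Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the accuracy theorem for
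OverSketch, the distributed matrix multiplication scheme of Gupta, Wang,
Courtade and Ramchandran. After the stragglers are removed, the rows of
the sketch are independent random unit vectors whose pairwise inner
products are uncorrelated. The Pythagorean theorem and Markov's
inequality then give the result, with the original sketch dimension
$2/(\epsilon\theta)$ and no auxiliary lemma. A separate example shows
that the constant $2$ is optimal, and that the stragglers cannot be
allowed to depend arbitrarily on the sketch.
\end{abstract}

\begin{IEEEkeywords}
approximate matrix multiplication, Count-sketch, stragglers, orthogonality
\end{IEEEkeywords}

\section{Introduction}

A large matrix product is easily spread over thousands of cloud workers,
but a few slow workers, called \emph{stragglers}, can then delay the whole
computation. When an approximate answer is acceptable, there is no need to
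wait for them. OverSketch \cite{oversketch} compresses both factors with
several independent Count-sketches, slightly more than accuracy requires,
and forms each block of the product from the results that arrive first.

The main theorem of Gupta et al.\ \cite[Theorem~4.1]{oversketch} states
that a surviving sketch dimension of $2/(\epsilon\theta)$ keeps the squared
Frobenius error within $\epsilon\|\A\|_F^2\|\B\|_F^2$, except with
probability $\theta$. Their proof follows the layers of the construction.
It treats one Count-sketch, then an average of Count-sketches, then one
block of the product, and finally all blocks. The variance calculation for
the first layer is quoted from earlier work.

\subsection{Main Contributions}

We prove the same theorem directly from the definition of the sketch, by
regarding each row of the surviving sketch as a single random vector. This
simplifies the argument in three ways:
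\begin{enumerate}
\item The Count-sketch variance calculation, with its fourfold sum,
pairings of signs and collision probabilities, is not needed. Only the
mean and covariance of one row are computed.
\item There is no averaging step. Many Count-sketches are handled exactly
as one would be.
\item Nothing is quoted except Markov's inequality.
\end{enumerate}
The whole proof is Appendix~\ref{app:main} and has three displayed
formulas. We also show that the statement proved is sharp in two respects.
The proof does not depend on that addition.

\subsection{Related Work}

Count-sketch is due to Charikar, Chen and Farach-Colton \cite{ccf}, and
the second-moment analysis of sign sketches goes back to Alon, Matias and
Szegedy \cite{ams}. Weinberger et al.\ \cite[Lemma~2]{weinberger} computed
the exact variance of an inner product under one Count-sketch. Related
expansions appear in \cite[Appendix~B]{camano} and in the recent text
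\cite{bss}. The concatenation used by OverSketch is the block construction
of Kane and Nelson \cite{kn}, now also called SparseStack. They derive
matrix product bounds from moment bounds for single vectors; see also
\cite[Section~2.2]{woodruff}.

The ingredients used below are all known. Kane and Nelson
\cite[Eq.~(3)]{kn} write the error as an off-diagonal sum, coordinate by
coordinate, and Heidary \cite[Eq.~(13)]{heidary} does so one Count-sketch
at a time. Closest to our viewpoint are Vershynin
\cite[Section~5.5]{vershynin} and Li \cite{li}, who study random matrices
through the inner products of independent random vectors. They aim at
exponential tail bounds and use heavier tools. The mean square of such an
inner product is recorded in \cite[Lemma~5.20]{vershynin}. The
orthogonality of terms indexed by different pairs is the standard variance
argument for degenerate $U$-statistics, going back to Hoeffding
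\cite{hoeffding}. Our contribution is the observation that these facts,
applied to whole rows of the surviving sketch, replace the chain of lemmas
in \cite{oversketch}. Each fact is proved where it is used.

\section{Preliminaries}

Fix $\A\in\R^{m\times n}$, $\B\in\R^{n\times l}$ and a block size $b$. We
write $\A(i,:)$ for the $i$-th group of $b$ rows of $\A$ and $\B(:,j)$ for
the $j$-th group of $b$ columns of $\B$. The Euclidean norm is $\|\cdot\|$
and the Frobenius norm is $\|\cdot\|_F$.

A \emph{Count-sketch} is a random $n\times b$ matrix whose rows are
independent and uniformly distributed on the $2b$ signed coordinate
vectors of $\R^b$.

\section{OverSketch: Accuracy from Orthogonality}

\textbf{Key idea behind the proof}: If the $n$ rows of the sketch were
orthonormal, the sketched product would be exact. They do have unit
length, so the error is a linear combination of their pairwise inner
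products. Those inner products are orthogonal \emph{as random variables},
and so their contributions to the mean squared error simply add.
Stragglers only change the dimension in which the rows live.

\subsection{The Algorithm}

Let $N\ge1$ and $e\ge0$ be integers, and put $d=Nb$ and $z=d+eb$.
OverSketch draws independent Count-sketches $\Sk_1,\dots,\Sk_{N+e}$ and
uses
\[
\Sk=N^{-1/2}(\Sk_1,\dots,\Sk_{N+e})\in\R^{n\times z}.
\]
Block $(i,j)$ of the product has $N+e$ workers, of which the $k$-th
computes $N^{-1}\A(i,:)\Sk_k\Sk_k^T\B(:,j)$. Up to $e$ of them are
ignored. If $K_{ij}$ is the set that remains, so that $|K_{ij}|\ge N$, the
output is
\begin{equation}\label{eq:output}
\hC(i,j)=\frac{1}{|K_{ij}|}\sum_{k\in K_{ij}}\A(i,:)\Sk_k\Sk_k^T\B(:,j).
\end{equation}
Algorithm~3 of \cite{oversketch} keeps $N$ results per block, in which
case \eqref{eq:output} is just their sum. That paper denotes the output
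by $\A\Sk\Sk^T\B$.

The sets $K_{ij}$ are arbitrary and may differ from block to block. They
may be fixed, or random with any joint law independent of $\Sk$. This
independence is implicit in \cite{oversketch}, whose proof treats the
surviving $\Sk_k$ as independent Count-sketches.

\subsection{Approximation guarantees}

\begin{definition}[\cite{oversketch}]
The output $\hC$ is \emph{$(\epsilon,\theta)$ accurate} if
\[
\mathbb{P}\bigl(\|\hC-\A\B\|_F^2>\epsilon\|\A\|_F^2\|\B\|_F^2\bigr)
\le\theta .
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~4.1]{oversketch}}]\label{thm:main}
Let $\epsilon,\theta>0$ and $d\ge 2/(\epsilon\theta)$. For all $\A$ and
$\B$, and any choice of at most $e$ ignored workers per block as above,
$\hC$ is $(\epsilon,\theta)$ accurate.
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{app:main}.
\end{proof}

The low-rank variant in \cite{oversketch} follows as it does there. If
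$\A$ has rank $r\ge1$ and spectral norm $\|\A\|_2$, then
$\|\A\|_F^2\le r\|\A\|_2^2$. Applying the theorem with $\epsilon/r$ shows
that $d\ge2r/(\epsilon\theta)$ gives squared error at most
$\epsilon\|\A\|_2^2\|\B\|_F^2$, with probability at least $1-\theta$.

The next statement shows that neither the constant nor the independence
assumption is an artifact of the proof.

\begin{proposition}\label{prop:sharp}
Fix any $N\ge1$ and $e\ge0$. Theorem~\ref{thm:main} becomes false if
(i)~the constant $2$ is replaced by any $c\in(0,2)$, or if (ii)~$e\ge1$
and the sets $K_{ij}$ may be chosen after seeing $\Sk$.
\end{proposition}
\begin{proof}
One example, given in Appendix~\ref{app:sharp}, covers both cases.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} needs only independent unit rows that
satisfy \eqref{eq:row} below. It therefore also applies when the rows of
each $\Sk_k$ are drawn uniformly from $\{\pm b^{-1/2}\}^b$ or from the
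unit sphere.
\end{remark}

\section{Comparison with Existing Proofs}

Table~\ref{tab} compares our argument with that of \cite{oversketch},
completed by the variance calculation in \cite[Appendix~A]{weinberger}.
Both are second-moment arguments, and they reach the same variance. The
saving comes from the choice of summands. In \eqref{eq:error} there is one
summand for each unordered pair of rows, and these summands are already
orthogonal. Signs, hash values and the index $k$ never enter the sum.

\begin{table}[ht]
\caption{Work required before Markov's inequality is applied.}
\label{tab}
\centering
\begin{tabular}{@{}p{0.19\columnwidth}p{0.43\columnwidth}p{0.26\columnwidth}@{}}
\toprule
Step & \cite{oversketch} with \cite{weinberger} & This paper\\
\midrule
Facts about the sketch & Second and fourth mixed moments of the signs;
collision probability & Length, mean and covariance of one row\\
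\midrule
Error of one entry & Find the mean, expand a fourfold sum, collect three
pairings, subtract the squared mean & Pythagoras\\
\midrule
Many sketches & A second variance expansion & Not needed\\
\midrule
Whole product & A matrix lemma, then a sum over blocks & One sum over
entries\\
\bottomrule
\end{tabular}
\end{table}

Another route is the general reduction in \cite{kn,woodruff}. It requires
a moment bound for the squared norm of one sketched vector, which must
itself be proved, followed by a polarization step to pass to two vectors.
The argument here treats two vectors from the start.

\section{Conclusion}

Removing stragglers from OverSketch leaves a matrix whose rows are
independent, centered unit vectors with scalar covariance. That property
alone gives the accuracy theorem, with its optimal constant, through one
application of the Pythagorean theorem.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

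By conditioning, assume that the sets $K_{ij}$ are fixed. Consider one
entry $\ip{\x}{\y}$ of $\A\B$, where $\x$ is a row of $\A$ and $\y$ is a
column of $\B$. Let $K$ be the surviving set of its block, let
$D=b|K|\ge d$, and let $\s_1,\dots,\s_n\in\R^D$ be the rows of
$|K|^{-1/2}(\Sk_k)_{k\in K}$.

These rows are independent unit vectors. Each coordinate of $\s_p$ has
mean square $1/(b|K|)=1/D$. Negating any one coordinate preserves the law
of $\s_p$, so the coordinates are centered and uncorrelated. Thus, for
every fixed $\w\in\R^D$,
\begin{equation}\label{eq:row}
\E\ip{\s_p}{\w}=0,\qquad \E\ip{\s_p}{\w}^2=\|\w\|^2/D .
\end{equation}

By \eqref{eq:output}, the computed entry is
$\ip{\sum_p x_p\s_p}{\sum_q y_q\s_q}$. The terms with $p=q$ add up to
$\ip{\x}{\y}$, so the error in this entry is
\begin{equation}\label{eq:error}
\Delta=\sum_{p<q}(x_py_q+x_qy_p)\,\ip{\s_p}{\s_q}.
\end{equation}

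The inner products in \eqref{eq:error} are orthogonal random variables.
Indeed, in the product of two different ones, some row $\s_p$ occurs
exactly once. Given the other rows, that product has the form
$\ip{\s_p}{\w}$, so its mean is zero by \eqref{eq:row}. Also
$\E\ip{\s_p}{\s_q}^2=1/D$, by conditioning on $\s_q$ and taking $\w=\s_q$
in \eqref{eq:row}. The Pythagorean theorem and $(u+v)^2\le2u^2+2v^2$ now
give
\begin{equation}\label{eq:pyth}
\E\Delta^2=\frac1D\sum_{p<q}(x_py_q+x_qy_p)^2
\le\frac2d\,\|\x\|^2\|\y\|^2 .
\end{equation}

Since $2/d\le\epsilon\theta$, summing \eqref{eq:pyth} over all entries
yields $\E\|\hC-\A\B\|_F^2\le\epsilon\theta\|\A\|_F^2\|\B\|_F^2$. Markov's
inequality completes the proof. (If $\A$ or $\B$ is zero, so is the
error.)\hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We use a flat vector and a single collision, a device familiar from the
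lower bounds in \cite[Section~5]{kn}. Let $2\le t\le n$. Let the first row
of $\A$ begin with $t$ ones, let all other entries be zero, and put
$\B=\A^T$. Then $\|\A\|_F^2\|\B\|_F^2=t^2$. Taking $c=2$ in case (ii), set
\[
\epsilon=\frac{4}{N^2t(t+1)},\qquad
\theta=\frac{c}{\epsilon d}=\frac{cNt(t+1)}{4b}.
\]

Call $(k,p,q)$, with $p<q\le t$, a \emph{collision} if rows $p$ and $q$ of
$\Sk_k$ have their nonzero entries in the same column. Suppose that block
$(1,1)$ keeps $N$ sketches and that they contain exactly one collision. By
\eqref{eq:error}, the first entry then has error $\pm2/N$. This violates
the accuracy bound, because $4/N^2>\epsilon t^2$.

A given triple is a collision with probability $1/b$, and two distinct
triples are both collisions with probability $1/b^2$. Any $L$ given
sketches have $M=Lt(t-1)/2$ triples. Hence they contain exactly one
collision with probability at least
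\[
M\Bigl(\frac1b-\frac{M}{b^2}\Bigr)
=\theta\cdot\frac{2L}{cN}\cdot\frac{t-1}{t+1}\Bigl(1-\frac Mb\Bigr).
\]

In case (i), keep the first $N$ sketches and take $L=N$. In case (ii),
take $L=N+e$ and keep $N$ sketches, including one with a collision
whenever there is one. In both cases the last display is a lower bound on
the failure probability, and $2L/(cN)>1$. Choosing $t$ large and then $b$
large makes this bound exceed $\theta$, with
$\epsilon,\theta\in(0,1)$.\hfill$\square$

\end{document}
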